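\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\head}[1]{\par\vskip 4mm\noindent #1\par\vskip 2mm}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}

\noindent CHOICE OF THE LOSS FOR CONVEX PENALTIES IN ILL-POSED INVERSE PROBLEMS
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

We consider estimators which minimize a weighted quadratic loss plus a convex penalty fixed before the data are seen. We determine exactly which weights allow such an estimator to attain Pinsker's constant on all Sobolev ellipsoids at once in an ill-posed linear model. The condition is that, in each band of high frequencies, no level of weights outnumbers the weights above it. The least squares loss fails this test, but some arbitrarily slowly diverging distortions of it pass. For weights that are homogeneous across frequencies, we also compute the best attainable constant.

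\head{INTRODUCTION AND NOTATION}

An unknown signal $x_0$ is observed through a known linear operator $F$,
\begin{equation}\label{model}
y(t_i)=F(x_0)(t_i)+\varepsilon_i,\qquad i=1,\dots,n .
\end{equation}
Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical scalar product and norm, and $(\lambda_j;\varphi_j,\psi_j)$ for the singular system of $F$. Given a sequence $\omega=(\omega_j)_{j\ge1}$ of positive weights, we study
\begin{equation}\label{est}
\hat x_n=\arg\min_{x=\sum_{j\le n}x_j\psi_j}\Big[\sum_{j=1}^n\omega_j\langle y-F(x),\varphi_j\rangle_n^2+{\rm pen}_n(x)\Big].
\end{equation}
A \emph{penalty} is always a proper, lower semicontinuous, convex function which does not depend on the data. The choice $\omega_j=1$ gives penalized least squares.

Loubes (2008) takes $\omega_j=\lambda_j^{-2}$ and ${\rm pen}_n(x)=\sum\mu_j|x_j|$, and obtains the minimax rate, up to a logarithm, over a range of Besov bodies. That article makes two points: one convex program, with no data-driven tuning, can be adaptive, and the loss should be chosen with care. For the $l^1$ penalty the second point is a matter of parametrization, since \eqref{est} then depends only on the ratios $\mu_j/\omega_j$. For penalties which couple the coefficients there is no such reduction. This leads to our question: \emph{for which losses is there a convex penalty that adapts at no cost, in the rate or in the constant?}

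Without convexity, adaptation to the constant of Pinsker (1980) is well understood; see Efromovich and Pinsker (1984) and, for inverse problems, Cavalier et al.\ (2002) and Cavalier and Tsybakov (2002). These methods select a filter from the data, for instance by Stein's rule on blocks. Stein's rule expands some distances along rays, so it is not of the form \eqref{est} for any weights. Coordinatewise rules do not suffice either, since already in the direct model they lose a logarithm (Cai, 2008).

Several limitations of convex penalties are known for the least squares loss. Donoho et al.\ (2013) show that block soft thresholding stays behind Stein's rule on large blocks. Bellec (2018) describes the conflict between removing noise and biasing large signals. Celentano and Montanari (2022) and Tan et al.\ (2026) establish gaps with Bayes procedures under random designs. As for the choice of the loss, Banert et al.\ (2025) find for quadratic penalties that failing to match it to the noise covariance can degrade performance.

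We show that for adaptation the matched loss is as bad as any, and that a mismatched loss can remove the cost of convexity entirely. To an arbitrary sequence $\omega$ we attach a number $D\in[0,1]$, defined by counting weights. A sharply adaptive penalty exists if and only if $D=0$. For homogeneous weights, the best ratio to the minimax risk is exactly $1+D$. For example, weights which increase with the exponent of a prime $p$ in $j$, as in Section 5, give the ratio $2-2/p$. They allow sharp adaptation for $p=2$ and for no other prime.

The mechanism is that heavily weighted coefficients can set the thresholds of lightly weighted ones without destroying convexity. That strongly anisotropic metrics turn gradients of convex functions into triangular maps is known in optimal transport (Carlier et al., 2010). We also borrow the blocks of Cavalier and Tsybakov (2002), and the telescoping analysis of the follow-the-leader rule (Cesa-Bianchi and Lugosi, 2006).

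Section 1 gives the assumptions and defines $D$. Section 2 constructs the penalty on one block, and Section 3 derives its risk over ellipsoids. Section 4 proves the converse. Examples are given in Section 5.

\head{1. INVERSE PROBLEM MODEL}

In \eqref{model} the errors are independent $N(0,\sigma^2)$ variables, with $\sigma$ known. As in Loubes (2008), $F\psi_j=\lambda_j\varphi_j$, the systems $(\psi_j)_{j\le n}$ and $(\varphi_j)_{j\le n}$ are orthonormal for $\langle\cdot,\cdot\rangle_n$, and $x_0=\sum_{j\le n}x_{j,0}\psi_j$.
\begin{description}
\item[Index of ill-posedness] The sequence $(\lambda_j)$ is nonincreasing, and $j^t\lambda_j$ has a finite positive limit for some $t\ge0$. We set $\beta=2t+1$.
\end{description}
Put $\sigma_j=\sigma/(\sqrt n\lambda_j)$ and $\theta_j=x_{j,0}/\sigma_j$. Then
$$z_j:=\sqrt n\,\langle y,\varphi_j\rangle_n/\sigma=\theta_j+\xi_j$$
with independent standard normal $\xi_j$. Let $\|v\|_\omega^2=\sum\omega_jv_j^2$. We call a map \emph{$\omega$-proximal} if it has the form
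$$T(z)=\arg\min_\vartheta\big[\tfrac12\|z-\vartheta\|_\omega^2+J(\vartheta)\big]$$
for a penalty $J$. The estimators \eqref{est} are exactly those with coefficients $\sigma_jT(z)_j$ for such a $T$, and $\|\hat x_n-x_0\|_n^2=\sum\sigma_j^2(T(z)_j-\theta_j)^2$.

For $s,Q>0$ let $X_s(Q)=\{x:\sum_{j\le n}j^{2s}x_j^2\le Q\}$, and let $R_n(s,Q)$ be the minimax quadratic risk on this set over all estimators. Define $m=m_n(s,Q)$ by $\sum\sigma_j^2j^s(m^s-j^s)_+=Q$, and put $V(u)=\sum_{j\le u}\sigma_j^2$. Pinsker's theorem (Pinsker, 1980; see also Cavalier and Tsybakov, 2002) states that
$$R_n(s,Q)\sim\sum_j\sigma_j^2\big(1-(j/m)^s\big)_+ .$$
Comparing sums with integrals, we get, for a constant $c_s>0$,
\begin{equation}\label{pinsker}
m\sim c_s(Qn)^{\frac1{2s+\beta}},\qquad R_n(s,Q)\sim\frac{s}{s+\beta}V(m),\qquad Q\sim\frac s{s+\beta}\sum_{j\le m}j^{2s}\sigma_j^2 .
\end{equation}
We measure the quality of a loss by
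$$\kappa(\omega)=\inf_{({\rm pen}_n)}\ \sup_{s,Q>0}\ \limsup_{n\to\infty}\ \sup_{x_0\in X_s(Q)}\frac{\E\|\hat x_n-x_0\|_n^2}{R_n(s,Q)}\ \ge1 .$$

\begin{description}
\item[Defect of the loss] For a finite set of indices $I$ and $K\ge1$, let
$$\Delta_K(I)=\sup_{a>0}\frac{\#\{j\in I:a\le\omega_j\le Ka\}-\#\{j\in I:\omega_j>Ka\}}{\#I}.$$
This number lies in $[0,1]$ and is nondecreasing in $K$. Identifying an interval with the integers it contains, set
$$D(b)=\sup_{K\ge1}\ \limsup_{N\to\infty}\Delta_K\big((N,bN]\big),\qquad D=\sup_{b>1}D(b).$$
We call $D$ the defect. The weights are \emph{homogeneous} if $D(b)=D$ for all $b>1$.
\end{description}

We use three properties of proximal maps, which go back to Moreau (1965).

\step{Duality.} Penalties are the functions $J(\vartheta)=\sup_r[\langle r,\vartheta\rangle_\omega-H(r)]$ with $H$ proper, lower semicontinuous and convex. The residual $z-T(z)$ minimizes $\frac12\|z-r\|_\omega^2+H(r)$. In particular
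\begin{equation}\label{monotone}
\big\langle (z-T(z))-(z'-T(z')),\,z-z'\big\rangle_\omega\ge0 .
\end{equation}

\step{Capping.} If $J\ge0$, then $H(0)<\infty$, and we may restrict $H$ to a closed Euclidean ball centered at $0$. This gives an $\omega$-proximal map whose residual always lies in the ball. It agrees with $T$ whenever the residual of $T$ lies in the ball.

\step{Splitting.} Let $\omega^1,\dots,\omega^l$ be nonnegative weights with $0<\sum_c\omega_j^c<\omega_j$ for all $j$. Let $\tilde J\ge0$ be a finite convex function of $(\vartheta^1,\dots,\vartheta^l)$, where $\vartheta^c$ is indexed by the support of $\omega^c$. If $(\vartheta^c)$ minimizes $\frac12\sum_c\|z-\vartheta^c\|^2_{\omega^c}+\tilde J$, then $\bar\vartheta_j=\sum_c\omega_j^c\vartheta_j^c/\omega_j$ is an $\omega$-proximal map of $z$, with a nonnegative penalty. Indeed, with $\omega^0=\omega-\sum_{c\ge1}\omega^c$ and $\vartheta^0=0$,
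$$\sum_{c\ge0}\|z-\vartheta^c\|^2_{\omega^c}=\|z-\bar\vartheta\|_\omega^2+\sum_{c\ge0}\|\vartheta^c-\bar\vartheta\|^2_{\omega^c}.$$
The penalty is therefore the infimum of $\tilde J+\frac12\sum_{c\ge0}\|\vartheta^c-\bar\vartheta\|^2_{\omega^c}$ for given $\bar\vartheta$, which is finite and convex.

\head{2. ESTIMATION ON A BLOCK}

For $a>0$ and $e\ge0$, let $\phi(a,e)=ae/(a+e)$. This function is nondecreasing in both variables, and for every real $c$
\begin{equation}\label{linear}
c^2a+(1-c)^2e=\phi(a,e)+\frac{(ca-(1-c)e)^2}{a+e}.
\end{equation}
Thus $\phi(a,e)$ is the risk of the best linear shrinkage when the noise has energy $a$ and the signal has energy $e$. The next theorem says that a convex penalty can imitate this oracle, at a noise variance multiplied by $1+D$.

\begin{thm}\label{block}
Let $B_i$ be sets of $d_i\to\infty$ indices such that $\limsup_i\Delta_K(B_i)\le D$ for every $K$. There exist $\omega$-proximal maps $T_i$ of $\R^{B_i}$ and numbers $\delta_i\to0$ such that, for all large $i$ and all $\theta\in\R^{B_i}$, with $e=\|\theta\|^2/d_i$,
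\begin{equation}\label{oracle}
\frac1{d_i}\E\|T_i(\theta+\xi)-\theta\|^2\le\min\Big\{25,\ \phi(1+D,e)+\delta_ie+\exp(-\sqrt{d_i})\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Fix a small $\delta\le1/100$. The letter $C$ denotes absolute constants. It is enough to show that every subsequence has a further subsequence along which \eqref{oracle} can be achieved with $\delta_i=C\sqrt\delta$. The same is then true for all large $i$, and we let $\delta$ decrease slowly to $0$.

We drop the index $i$ and pass to subsequences freely. The \emph{mass} of a set is its cardinality divided by $d$. Within this proof scalar products are also divided by $d$. The resulting Euclidean norm is written $|v|$, its restriction to a set $A$ is $|v|_A$, and its version with weights $w$ is $|v|_w$.

\step{Step 1: sorting the weights.} We partition $B$ into groups $G_0,\dots,G_q$, with $q$ fixed and masses $\gamma_k$. Writing
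$$a_k=D+\delta+\gamma_1+\dots+\gamma_{k-1},\qquad 1\le k\le q+1,$$
the partition will satisfy:
\begin{itemize}
\item[(a)] $\min_{G_k}\omega/\max_{G_{k+1}}\omega\to\infty$ for $1\le k<q$.
\item[(b)] Each group is labelled thin or flat, and $G_0$ is thin. A \emph{thin} group has $\gamma_k\le\delta^6$ and forms a single \emph{cell}. A \emph{flat} group has $\gamma_k\le a_k$ and is divided into cells, on each of which $\max\omega\le(1+\delta)\min\omega$.
\item[(c)] The masses of the cells other than $G_0$ are bounded away from $0$.
\end{itemize}

Fix an integer $p\ge3\delta^{-6}$. List the indices by decreasing weight, and cut the list into $p^2$ nearly equal pieces, consecutive pieces sharing an endpoint. We may assume that the logarithm $\Lambda$ of the ratio of the extreme weights of each piece either stays bounded or tends to infinity. Call a piece steep in the second case. Cut each steep piece in the same way into $\lfloor\min(\Lambda,d)^{1/2}\rfloor$ parts. These have mass $o(1)$, and across one of them the ratio of weights tends to infinity. Put that part in $G_0$.

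What remains is a bounded number of runs, separated as in (a), whose masses may be assumed to converge. Each run consists of consecutive non-steep pieces and at most two fragments of steep pieces. Runs with limiting mass at most $1/p$ are labelled thin. There are fewer than $p$ other runs. We move their fragments to $G_0$, which adds mass at most $2/p+o(1)$, and label them flat.

On a flat group the ratio of weights is bounded by some $K$, so it splits into a bounded number of cells. Moving the cells of vanishing mass to $G_0$ gives (c). Finally, for a flat group, the definition of $\Delta_K(B)$ with $a=\min_{G_k}\omega$ yields
$$\gamma_k\le D+o(1)+\gamma_0+\dots+\gamma_{k-1}\le a_k .$$

\step{Step 2: an ideal rule.} For $k\ge1$ put
$$A_k=G_1\cup\dots\cup G_{k-1},\qquad E_k=|\theta|_{A_k}^2,\qquad h_k=\frac{a_k}{a_k+E_k},\qquad \phi_k=\phi(a_k,E_k).$$
Put also $h_0=1$ and $e_k=|\theta|^2_{G_k}$. For a cell $g\subset G_k$ of mass $\gamma_g$ and energy $e_g=|\theta|_g^2$, define
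$$c_g=1-h_k\ \ \text{(thin)},\qquad c_g=1-\sqrt{\frac{h_k\gamma_g}{\gamma_g+e_g}}\ \ \text{(flat)},\qquad \cR_g=c_g^2\gamma_g+(1-c_g)^2e_g .$$
Let $\cR_g^*=\min(\cR_g,\delta^3)$ for thin cells and $\cR_g^*=\cR_g$ for flat cells. We claim that
\begin{equation}\label{ideal}
\sum_g\cR_g^*\le\phi(1+D,e)+4\delta e .
\end{equation}

Let $G_k$ be flat. Write $a,\gamma,h$ for $a_k,\gamma_k,h_k$, and set $\varrho^2=h(1+e_k/\gamma)$. Since $\cR_g=\gamma_g[1+h-2\sqrt h\,(1+e_g/\gamma_g)^{-1/2}]$, Jensen's inequality gives
$$\sum_{g\subset G_k}\cR_g\le\gamma\Big(1+h-\frac{2h}\varrho\Big),\qquad\text{while}\qquad \phi_{k+1}-\phi_k=\gamma+ah-\frac{h(a+\gamma)^2}{a+\gamma\varrho^2}.$$
Hence $\sum_{g\subset G_k}\cR_g\le\phi_{k+1}-\phi_k$ follows from
\begin{equation}\label{amgm}
\frac{a+\gamma\varrho^2}{a+\gamma}\cdot\frac{(a-\gamma)+2\gamma/\varrho}{a+\gamma}\ \ge\ \varrho^{\frac{2\gamma}{a+\gamma}}\,\varrho^{-\frac{2\gamma}{a+\gamma}}=1 .
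\end{equation}
This is the arithmetic-geometric mean inequality applied to each factor. The second application is valid because $\gamma\le a$.

Let $G_k=g$ be thin, with $k\ge1$. By \eqref{linear} and $(1-h_k)a_k=h_kE_k$,
$$\cR_g=\phi_{k+1}-\phi_k+\frac{((1-h_k)\gamma_k-h_ke_k)^2}{a_{k+1}+E_{k+1}} .$$
The denominator is at least $\delta$, and $(1-h_k)^2\le e/\delta$. If $e_k\le\delta^2$, the fraction is therefore at most $\delta(\gamma_ke+e_k)$. If $e_k>\delta^2$, then $\cR_g^*\le\delta^3\le\delta e_k$. In both cases $\cR_g^*\le\phi_{k+1}-\phi_k+\delta(\gamma_ke+e_k)$.

For $G_0$ we have $\cR^*_{G_0}=e_*:=\min(e_0,\delta^3)$. Since $\phi_1=0$, summing gives
$$\sum_g\cR_g^*\le e_*+\phi(1+D+\delta,e-e_*)+2\delta e .$$
The derivative of $\phi(1+D+\delta,\cdot)$ is at least $1-2e$ on $[0,e]$, and $\phi(1+D+\delta,e)\le\phi(1+D,e)+\delta e$. This proves \eqref{ideal}.

\step{Step 3: the convex criterion.} Let $\eta\in(0,\delta^6]$ be a constant, to be chosen in Step 4. Put $w_j=(1-\delta)\omega_j$ on thin cells, and $w_j=w_g:=(1-\delta)\min_g\omega$ on a flat cell $g$. Then $1-2\delta\le w_j/\omega_j\le1-\delta$. For $2\le k\le q$, let $\alpha_k$ be the mass of $A_k$ and
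$$\mu_k=\Big(\min_{A_k}\omega\cdot\max_{G_k}\omega\Big)^{1/2},\qquad \ell_k=\sqrt{\alpha_k+\eta},\qquad \pi_k(u)=\frac{4u(\ell_k+u)}{a_k}.$$
Put $\pi_0=\pi_1=0$. For a cell $g\subset G_k$, call $r\in\R^g$ admissible if $|r|\le\delta^{3/2}$ (thin) or $|r|\le3$ (flat). For $u\ge0$ define
$$H_g(r,u)=\begin{cases}\frac12\pi_k(u)\,|r|_w^2&\text{(thin)},\\[1mm]
\dfrac{w_g}{2\eta}\Big(|r|-\sqrt{\dfrac{\gamma_g+\eta}{1+\pi_k(u)}}\Big)_+^2&\text{(flat)},\end{cases}$$
and $J_g(\vartheta_g,u)=\max_{r\ {\rm admissible}}[\langle r,\vartheta_g\rangle_w-H_g(r,u)]\ge0$.

The variables are $\vartheta\in\R^B$ and $\zeta_k\in\R^{A_k}$ for $2\le k\le q$. The role of $\zeta_k$ is to measure $E_k$. With $u_k=|\zeta_k|$ and $u_0=u_1=0$, we minimize
\begin{equation}\label{crit}
\tfrac12|z-\vartheta|_w^2+\sum_{k\ge2}\frac{\mu_k}2|z-\zeta_k|_{A_k}^2+\tilde J,
\end{equation}
where
$$\tilde J=\sum_{k\ge2}\mu_k\Big(\ell_ku_k+\frac{u_k^2}2\Big)+\sum_{k\ge0}\sum_{g\subset G_k}J_g(\vartheta_g,u_k).$$

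Let $k\ge2$. The function $\pi_k$ is quadratic, and $(1+\pi_k)^{-1/2}$ has bounded first and second derivatives on $[0,\infty)$. Hence $H_g(r,\cdot)$ is continuously differentiable. Uniformly over admissible $r$, by (a),
\begin{equation}\label{small}
|\partial_uH_g(r,0)|+{\rm Lip}\big(\partial_uH_g(r,\cdot)\big)=O\big(\max_{G_k}\omega\big)=o(\mu_k).
\end{equation}
For large $d$ and all admissible $(r_g)$, the function
$$u\mapsto\mu_k(\ell_ku+u^2/2)-\sum_{g\subset G_k}H_g(r_g,u)$$
is therefore convex and nondecreasing. Its value at $u=|\zeta_k|$ is convex in $\zeta_k$. So $\tilde J$ is a supremum of convex functions of $(\vartheta,(\zeta_k))$, and is convex.

Moreover $\mu_k=o(\omega_j)$ uniformly for $j\in A_k$. By splitting, the minimizer of \eqref{crit} defines an $\omega$-proximal map
$$\tilde T(z)_j=\frac1{\omega_j}\Big(w_j\vartheta_j+\sum_{k:\,j\in A_k}\mu_k\zeta_{k,j}\Big).$$
We let $T$ be obtained from $\tilde T$ by capping the residual to the ball $|r|\le4$.

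\step{Step 4: the minimizer follows the ideal rule.} Assume $e\le\delta^{-1/2}$. Let $\mathcal E$ be the event that, for every cell,
$$\big||\xi|_g^2-\gamma_g\big|\le d^{-1/5},\qquad|\langle\xi_g,\theta_g\rangle|\le d^{-1/5}|\theta| .$$
Gaussian and chi-square tail bounds give $\mathbf P(\mathcal E^c)=O(\exp(-d^{3/5}/C))$. We work on $\mathcal E$, where all terms $o(1)$ below are uniform in $\theta$ and $\xi$. There $|z|_g^2=\gamma_g+e_g+o(1)$ and $|c_gz-\theta|_g^2=\cR_g+o(1)$.

Minimize \eqref{crit} over $\zeta_k$, the other variables being fixed at their optimal values. We see that $u_k$ minimizes
$$\tfrac12(|z|_{A_k}-u)^2+\ell_ku+\tfrac12u^2+f(u),\qquad u\ge0,$$
where $f=\mu_k^{-1}\sum_{g\subset G_k}J_g(\vartheta_g,\cdot)$. By \eqref{small}, $f$ is locally Lipschitz with $|f'(u)|\le o(1)(1+u)$ almost everywhere. Hence $u_k=\frac12(|z|_{A_k}-\ell_k)_++o(1)$, and $u_k=0$ when $|z|^2_{A_k}\le\alpha_k+3\eta/4$. In particular
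\begin{equation}\label{energy}
a_k\pi_k(u_k)=(\ell_k+2u_k)^2-\ell_k^2=(E_k-\eta)_++o(1).
\end{equation}

Next, by duality, $z_g-\vartheta_g$ minimizes $\frac12|z_g-r|_w^2+H_g(r,u_k)$ over admissible $r$. Without the admissibility constraint the solution would be $\vartheta_g=\hat c_gz_g$, where, with $\pi=\pi_k(u_k)$,
$$\hat c_g=\frac\pi{1+\pi}\ \ \text{(thin)},\qquad\hat c_g=\frac1{1+\eta}\Big(1-\frac1{|z|_g}\sqrt{\frac{\gamma_g+\eta}{1+\pi}}\Big)_+\ \ \text{(flat)}.$$
On a flat cell the constraint is inactive, because $(1-\hat c_g)|z|_g\le\sqrt{\gamma_g+\eta}+\eta|z|\le3$. We now prove that
\begin{equation}\label{pathwise}
|\tilde T(z)-\theta|^2\le\phi(1+D,e)+C\delta e .
\end{equation}

Suppose first that $e\le\eta/2$. Then every $u_k$ vanishes and $|z|_g^2\le\gamma_g+\eta$ for every $g$. So $\hat c_g=0$, the vector $z_g$ is admissible, and $\tilde T(z)=0$. As $e\le\phi(1+D,e)+e^2$, \eqref{pathwise} holds.

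Suppose now that $e>\eta/2$. Let $L$ denote constants which depend on $\delta$ and on the bound in (c), but not on $\eta$. By \eqref{energy}, $|\hat c_g-c_g|\le L\eta$ for large $d$, and so $|\hat c_gz-\theta|_g\le\sqrt{\cR_g}+L\eta$.

On a thin cell $|\xi|_g\le2\delta^3$, so that $|\vartheta-\theta|_g\le\delta^{3/2}+2\delta^3$. If $\vartheta_g\ne\hat c_gz_g$, then $(1-\hat c_g)z_g$ is not admissible, and $|\hat c_gz-\theta|_g\ge\delta^{3/2}-2\delta^3$. In either case
$$|\vartheta-\theta|_g\le(1+\delta)\min\big(|\hat c_gz-\theta|_g,\ \delta^{3/2}\big).$$
Combining all cells by Minkowski's inequality,
$$|\vartheta-\theta|\le(1+\delta)\Big(\sum_g\cR_g^*\Big)^{1/2}+L\eta .$$
Choose $\eta$ so small that $L\sqrt{2\eta}\le\delta$. Then $L\eta\le\delta\sqrt e$. By \eqref{ideal} and $\phi(1+D,e)\le e$, we have $|\vartheta|\le3\sqrt e$, whence $|\tilde T(z)-\vartheta|\le2\delta|\vartheta|+o(1)\le7\delta\sqrt e$. Now \eqref{pathwise} follows from \eqref{ideal}.

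\step{Step 5: conclusion.} For small $\delta$, the right side of \eqref{pathwise} is at most $2+C\sqrt\delta\le4$. Also $|\xi|\le2$ on $\mathcal E$. Thus $|z-\tilde T(z)|\le4$ and $T(z)=\tilde T(z)$ on $\mathcal E$.

For all $\theta$ and $\xi$ we have $|T(z)-\theta|\le4+|\xi|$, which gives the bound $25$. By the Cauchy--Schwarz inequality, it also shows that $\mathcal E^c$ contributes at most $\exp(-\sqrt d)$ to the risk for large $d$. This proves \eqref{oracle} for $e\le\delta^{-1/2}$. For $e>\delta^{-1/2}$ it suffices to note that $25\le25\sqrt\delta\,e$.
\end{proof}

Inequality \eqref{amgm} explains the definition of $D$. A group of comparable weights can be soft thresholded at no cost relative to the oracle, provided it is no larger than the set of heavier coefficients which fix its threshold. Any shortfall is made up by a fictitious mass $D$ of pure noise.

\head{3. RISK OVER SOBOLEV ELLIPSOIDS}

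We now add the penalties of Theorem \ref{block} over blocks on which the singular values are almost constant.

\begin{thm}\label{upper}
For any positive weights $\omega$, there is one sequence of penalties such that, for all $s,Q>0$,
$$\sup_{x_0\in X_s(Q)}\E\|\hat x_n-x_0\|_n^2\le\Big[(1+D)^{\frac{2s}{2s+2t+1}}+o(1)\Big]R_n(s,Q).$$
In particular $\kappa(\omega)\le1+D$.
\end{thm}

\begin{proof}
Choose increasing integers $M_l\ge l^2$ such that $\Delta_l((N,(1+1/l)N])\le D+1/l$ for $N\ge M_l$. Put $N_1=M_1$ and $N_{i+1}=\lfloor(1+1/l)N_i\rfloor$, where $l$ is the largest integer with $M_l\le N_i$. The blocks $B_i=(N_i,N_{i+1}]$ satisfy the assumption of Theorem \ref{block}. Moreover $d_i\ge\lfloor\sqrt{N_i}\rfloor$, $N_{i+1}\le2N_i$ and $N_{i+1}/N_i\to1$.

Use $T_i$ on each block contained in $[1,n]$. Use the identity on the finitely many initial indices not covered by \eqref{oracle}, and the zero map on the last incomplete block. The result is $\omega$-proximal and does not depend on $s$ or $Q$.

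Fix $s$, $Q$ and $\tau\in(0,1)$, and write $R_n=R_n(s,Q)$. Let $m=m_n(s,Q/(1+D))$ and $c(u)=(1-(u/m)^s)_+$. By \eqref{pinsker}, $R_n\asymp V(m)\asymp m^{-2s}$ and $m=o(n)$. The incomplete block contributes at most $Q(n/2)^{-2s}=o(R_n)$. The initial indices and the blocks with $N_i<\tau m$ contribute at most $50\tau m\,\sigma^2_{\lceil2\tau m\rceil}=O(\tau^\beta R_n)$.

On the other blocks, uniformly, $\sigma_j^2$ is constant up to a factor $1+o(1)$, and $c(N_i)=c(j)+o(1)$ for $j\in B_i$. Both $c(N_i)$ and $c(j)$ vanish when $j>2m$. By \eqref{linear},
$$d_i\,\phi\big(1+D,\|\theta_{B_i}\|^2/d_i\big)\le\sum_{j\in B_i}\big[(1+D)c(N_i)^2+(j/m)^{2s}\theta_j^2\big].$$
The terms $\delta_ie$ of \eqref{oracle} contribute $o(1)\,Q(\tau m)^{-2s}$, and the exponential terms contribute $O(1/n)$. Altogether these blocks contribute at most
$$(1+D)\sum_j\sigma_j^2c(j)^2+Qm^{-2s}+o(R_n).$$
By the definition of $m$, $Qm^{-2s}=(1+D)\sum\sigma_j^2c(j)(1-c(j))$. The main term is therefore
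$$(1+D)\sum_j\sigma_j^2c(j)\sim(1+D)\,R_n\Big(s,\frac Q{1+D}\Big)\sim(1+D)^{\frac{2s}{2s+\beta}}R_n .$$
It remains to let $\tau\to0$.
\end{proof}

\head{4. LOWER BOUND FOR AN ARBITRARY PENALTY}

The converse compares two signals which differ on a band of frequencies, but not on its most heavily weighted coefficients. Convexity enters only through \eqref{monotone}.

\begin{thm}\label{lower}
For any positive weights $\omega$ and any $b>1$,
$$\kappa(\omega)-1+2b^{-\beta/2}\sqrt{\kappa(\omega)-1}\ \ge\ (1-b^{-\beta})\big[D-\beta(D-D(b))\big].$$
\end{thm}

\begin{proof}
Let $\kappa>\kappa(\omega)$, and take penalties whose limiting risk ratio is at most $\kappa$ on every ellipsoid. Let $T$ denote the corresponding maps. Fix $\tau\in(0,1/2)$. The constants in $O(\cdot)$ below depend only on $\kappa$ and $\beta$.

\step{Step 1: the band.} By the definition of $D(b)$, there are a constant $K$, a sequence of values $N\to\infty$ and levels $a=a(N)$ for which the sets
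$$I=(N,bN],\qquad S=\{j\in I:a\le\omega_j\le Ka\},\qquad S^+=\{j\in I:\omega_j>Ka\}$$
satisfy $\#S-\#S^+\ge(D(b)-\tau)\#I$. Put
$$V=V(bN),\qquad v=\frac1V\sum_{S}\sigma_j^2,\qquad v^+=\frac1V\sum_{S^+}\sigma_j^2 .$$
The ratios $v$ and $v^+$ do not depend on $n$.

Let $\chi=1_S-1_{S^+}$ and $P_j=\sum_{N<i\le j}(D-\chi_i)$. For each fixed $b'\in(1,b]$, the inequality $D(b')\le D$ gives $P_{\lfloor b'N\rfloor}\ge-o(N)$. Since the increments of $P$ are bounded, $P_j\ge-o(N)$ uniformly on $I$. Also $P_{\lfloor bN\rfloor}\le(D-D(b)+\tau)\#I$. As $\sigma_j$ is nondecreasing, summation by parts gives
$$\sum_I\sigma_j^2(D-\chi_j)\le\sigma^2_{\lfloor bN\rfloor}\,\#I\,\big(D-D(b)+\tau+o(1)\big).$$
Now $\sum_I\sigma_j^2/V\to1-b^{-\beta}$ and $\sigma^2_{\lfloor bN\rfloor}\#I/V\to\beta(1-b^{-1})\le\beta(1-b^{-\beta})$. Hence
\begin{equation}\label{band}
v-v^+\ge(1-b^{-\beta})\big[D-\beta(D-D(b)+\tau)\big]-o(1).
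\end{equation}

\step{Step 2: two coupled priors.} Let $\rho'_j=1/\tau$ for $j\le N$, and $\rho_j'=1$ otherwise. Let $\rho_j=\rho_j'$ outside $I\setminus S^+$, and on $I\setminus S^+$ put
$$f_j=\min(1,\omega_j/a),\qquad\rho_j=1+\frac{Ka\,f_j\,\sigma_j^2}{\tau\,\omega_j\,\sigma^2_{\lfloor N\rfloor}} .$$
There $af_j/\omega_j\in[1/K,1]$. So $1/\tau\le\rho_j\le M$ on $[1,bN]\setminus S^+$, with $M$ independent of $N$ and $n$.

Choose $s$ so large that $M^2(1+\tau)^{-2s-\beta}<s/(s+\beta)$, and put $Q=b^{2s+\beta}$. By \eqref{pinsker} we can choose $n=n(N)$ so that
$$m_n(s,1)\sim(1+\tau)N,\qquad m_n(s,Q)\sim(1+\tau)bN .$$
With independent standard normal vectors $Z$ and $W$, set
$$z_j=\rho_jZ_j,\qquad\tilde W_j=(1-\rho_j^{-2})^{1/2}W_j,\qquad\theta_j=(1-\rho_j^{-2})z_j+\tilde W_j .$$
The $\theta_j$ are independent $N(0,\rho_j^2-1)$ variables, and $z-\theta$ is standard normal and independent of $\theta$. Define $z',\theta'$ in the same way from $\rho'$, with the same $Z$ and $W$.

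Let $\mathcal A$ be the event that $\sum j^{2s}\sigma_j^2\theta_j^2\le Q$ and $\sum j^{2s}\sigma_j^2\theta_j'^2\le1$. By \eqref{pinsker} and the choice of $s$, the means of these sums have upper limits smaller than $Q$ and $1$. Their variances tend to $0$, so $\mathbf P(\mathcal A)\to1$. Writing $\|u\|_*^2=\sum\sigma_j^2u_j^2$, the risk bound on $X_s(Q)$ and \eqref{pinsker} give
$$\E\big[\|T(z)-\theta\|_*^21_{\mathcal A}\big]\le(\kappa+o(1))(1+\tau)^\beta V .$$

Let $U_j=T(z)_j-(1-\rho_j^{-2})z_j$, so that $T(z)-\theta=U-\tilde W$. Put $Y=\langle U,\tilde W\rangle_*/\|U\|_*$, with $Y=0$ if $U=0$. Then
$$\|T(z)-\theta\|_*^2\ge(1-\tau)\|U\|_*^2+\|\tilde W\|_*^2-Y^2/\tau .$$
Since $U$ is independent of $W$, we have $\E Y^2\le\sigma^2_{\lfloor bN\rfloor}=o(V)$. Since $\E\|\tilde W\|_*^4\le3V^2$, we have $\E[\|\tilde W\|_*^21_{\mathcal A}]\ge(1-\tau^2)(1-v^+)V-o(V)$. The same argument applies on $X_s(1)$ to the analogous vector $U'$. We obtain
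\begin{equation}\label{excess}
\begin{split}
\E\big[\|U\|_*^21_{\mathcal A}\big]&\le\big(\kappa-1+v^++O(\tau)+o(1)\big)V,\\
\E\big[\|U'\|_*^21_{\mathcal A}\big]&\le\big((\kappa-1)b^{-\beta}+O(\tau)+o(1)\big)V .
\end{split}
\end{equation}

\step{Step 3: monotonicity.} The two residuals have coordinates $Z_j/\rho_j-U_j$ and $Z_j/\rho'_j-U'_j$. The numbers $\omega_j(\rho_j-\rho_j')$ are proportional to $\sigma_j^2f_j$ on $I\setminus S^+$ and vanish elsewhere. Thus \eqref{monotone} gives
$$\sum_{I\setminus S^+}\sigma_j^2f_jZ_j(U_j'-U_j)\ge\sum_{I\setminus S^+}\sigma_j^2f_j(1-\rho_j^{-1})Z_j^2\ge(1-\tau)\sum_{I\setminus S^+}\sigma_j^2f_jZ_j^2 .$$
We have $f_j\le1$, with equality on $S$. By the Cauchy--Schwarz inequality,
$$\|U-U'\|_*^2\ge(1-\tau)^2\sum_S\sigma_j^2Z_j^2 .$$
Integrate over $\mathcal A$, and use Minkowski's inequality and \eqref{excess}:
$$\sqrt v\le\sqrt{\kappa-1+v^+}+b^{-\beta/2}\sqrt{\kappa-1}+O(\sqrt\tau)+o(1).$$
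Since $v\le1$, this implies
$$v-v^+\le\kappa-1+2b^{-\beta/2}\sqrt{\kappa-1}+O(\sqrt\tau)+o(1).$$
Compare with \eqref{band}, and let $N\to\infty$, then $\tau\to0$, then $\kappa\downarrow\kappa(\omega)$.
\end{proof}

The two bounds together answer the question of the introduction.

\begin{cor}\label{main}
For any positive weights $\omega$, the following are equivalent:
\begin{itemize}
\item[(i)] for one sequence of penalties, the maximal risk of \eqref{est} on $X_s(Q)$ is $(1+o(1))R_n(s,Q)$ for all $s,Q>0$;
\item[(ii)] $\kappa(\omega)=1$;
\item[(iii)] $D=0$.
\end{itemize}
If the weights are homogeneous, then $\kappa(\omega)=1+D$.
\end{cor}

\begin{proof}
Clearly (i) implies (ii), and (iii) implies (i) by Theorem \ref{upper}. Under (ii), Theorem \ref{lower} gives $D\le\beta(D-D(b))$ for every $b$, and the infimum of the right side is $0$. For homogeneous weights, let $b\to\infty$ in Theorem \ref{lower} and use Theorem \ref{upper}.
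\end{proof}

The number $D$ does not involve the singular values. The weights which permit sharp adaptation are thus the same for every index of ill-posedness.

\head{5. EXAMPLES}

\step{Powers of the operator.} Suppose that $\omega_j\asymp\lambda_j^\gamma$ for a real $\gamma$. The weights have bounded ratio on $(N,bN]$, so $D(b)=1$ and $\kappa(\omega)=2$. Least squares and the loss of Loubes (2008) therefore have the same constant, and it is the largest possible.

\step{Monotone weights.} A monotone sequence permits sharp adaptation if and only if it is rapidly varying, that is,
$$\big|\log(\omega_{\lfloor bj\rfloor}/\omega_j)\big|\to\infty\qquad\text{for every }b>1 .$$
Indeed, if this fails for some $b$, then $D(b)=1$. If it holds, the set $\{j\in(N,bN]:a\le\omega_j\le Ka\}$ is an interval of length $o(N)$, uniformly in $a$, so $D=0$. Examples are $\omega_j=\exp(-\log^2j)$ and $\omega_j=\exp(-j)$.

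\step{Weights close to least squares.} Let $\Lambda\ge1$ be a nondecreasing slowly varying function which tends to infinity, however slowly. Let $\nu(j)$ be the exponent of a prime $p$ in $j$, and put
$$\omega_j=\Lambda(j)^{\nu(j)/(\nu(j)+1)},\qquad\text{so that}\quad1\le\omega_j\le\Lambda(j).$$
Fix $k_0$. On $(N,bN]$, the classes $\{\nu=0\},\dots,\{\nu=k_0\}$ and $\{\nu>k_0\}$ have weights separated by diverging factors. Each class $\{\nu=k\}$ has asymptotically constant weight and density $(p-1)p^{-k-1}$, while the heavier indices have density $p^{-k-1}$. Letting $k_0\to\infty$, we find $D(b)=\max_{k\ge0}(p-2)p^{-k-1}=1-2/p$. Hence
$$\kappa(\omega)=2-\frac2p .$$
For $p=2$, an arbitrarily slowly diverging distortion of least squares attains Pinsker's constant adaptively. By the first example, no bounded distortion improves on $2$.

Two levels of weights already help. Take $\omega_j=\Lambda(j)$ for multiples of $3$, and $\omega_j=1$ otherwise. Then $D(b)=\max(\frac13,\frac23-\frac13)$, so $\kappa(\omega)=4/3$.

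\medskip
These results are asymptotic, and the penalty of Section 2 is not proposed as a numerical method. The constant $\kappa(\omega)$ refers to the whole Sobolev scale, and the lower bound uses large values of $s$. We have not determined the best constant for one fixed $s$, nor the value of $\kappa(\omega)\in(1,1+D]$ for inhomogeneous weights.

\head{BIBLIOGRAPHY}
\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

{\scshape S. Banert, C. Brauer, D. Lorenz and L. Tondji} -- {\it Why the noise model matters: a performance gap in learned regularization}, arXiv:2510.12521 (2025).

{\scshape P. C. Bellec} -- {\it The noise barrier and the large signal bias of the Lasso and other convex estimators}, arXiv:1804.01230 (2018).

{\scshape T. T. Cai} -- {\it On information pooling, adaptability and superefficiency in nonparametric function estimation}, J. Multivariate Anal. \textbf{99} (2008), p.~421--436.

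{\scshape G. Carlier, A. Galichon and F. Santambrogio} -- {\it From Knothe's transport to Brenier's map and a continuation method for optimal transport}, SIAM J. Math. Anal. \textbf{41} (2010), p.~2554--2576.

{\scshape L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov} -- {\it Oracle inequalities for inverse problems}, Ann. Statist. \textbf{30} (2002), p.~843--874.

{\scshape L. Cavalier and A. B. Tsybakov} -- {\it Sharp adaptation for inverse problems with random noise}, Probab. Theory Related Fields \textbf{123} (2002), p.~323--354.

{\scshape M. Celentano and A. Montanari} -- {\it Fundamental barriers to high-dimensional regression with convex penalties}, Ann. Statist. \textbf{50} (2022), p.~170--196.

{\scshape N. Cesa-Bianchi and G. Lugosi} -- {\it Prediction, learning, and games}, Cambridge University Press, Cambridge, 2006.

{\scshape D. L. Donoho, I. M. Johnstone and A. Montanari} -- {\it Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising}, IEEE Trans. Inform. Theory \textbf{59} (2013), p.~3396--3433.

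{\scshape S. Efromovich and M. S. Pinsker} -- {\it A learning algorithm for nonparametric filtering}, Autom. Remote Control \textbf{45} (1984), p.~1434--1440.

{\scshape J.-M. Loubes} -- {\it $l^1$ penalty for ill-posed inverse problems}, Comm. Statist. Theory Methods \textbf{37} (2008), p.~1399--1411.

{\scshape J.-J. Moreau} -- {\it Proximit\'e et dualit\'e dans un espace hilbertien}, Bull. Soc. Math. France \textbf{93} (1965), p.~273--299.

{\scshape M. S. Pinsker} -- {\it Optimal filtering of square-integrable signals in Gaussian noise}, Problems Inform. Transmission \textbf{16} (1980), p.~120--133.

{\scshape B. Tan, A. Yang and C. Rush} -- {\it Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs}, arXiv:2608.07432 (2026).

\end{document}
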